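\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{Invisible Disturbances and a Short Proof of the
$\varepsilon(\alpha)$-Optimal Output-Feedback Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\varepsilon(\alpha)$-norm measures an invariant ellipsoid of a linear
system under bounded disturbances. A theorem of Peregudin and Furtat states
that an observer-based controller minimizes this norm, under standard
regularity assumptions and for any fixed $\alpha>0$ at which two Riccati
equations have positive definite solutions. We give a short self-contained
proof. After one completion of squares, it rests on a single observation: an
impulse response of the candidate loop, transposed and run backward in time, is
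a disturbance that keeps the measurement at zero, so no controller reacts to it.
This yields the lower bound, its attainment, and the optimal value at once. The
comparison covers all finite-dimensional linear time-invariant controllers for
which the norm is defined.
\end{abstract}

\begin{IEEEkeywords}
Bounded disturbances, $\mathcal H_2$ control, invariant ellipsoids, output
feedback, Riccati equations.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} only a bound on a disturbance is known, a natural design
goal is to confine the regulated output to a small set. The invariant ellipsoids
method takes this set to be an ellipsoid. It was developed through linear matrix
inequalities in \cite{boyd,abedor,nazin}, and a sub-optimal output-feedback
design was obtained in \cite{polyak}.

Peregudin and Furtat \cite{pf} measure the ellipsoid by the
$\varepsilon(\alpha)$-norm. Their main result, \cite[Theorem~8]{pf}, expresses
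the optimal output-feedback controller through two Riccati equations. Its proof
splits the closed loop into sums and products of auxiliary systems, as do the
later discrete-time \cite{discrete} and periodic \cite{periodic} versions.

For fixed $\alpha$, a shift of the state matrix turns this result into the
classical $\mathcal H_2$ output-feedback theorem (cf.\ \cite[Remark~1]{pf}).
Quoting that theorem would only move the difficulty, so a new proof should be
compared with the proofs of the $\mathcal H_2$ theorem itself. These use
stochastic filtering \cite{ks,gl}, a chain of special problems \cite{dgkf}, a
parametrization of stabilizing controllers \cite{kucera}, or two system
transformations followed by disturbance decoupling \cite{stoorvogel,tsh}. The
state-feedback part of the cost is easy to obtain. The work lies in showing that
no controller can make better use of the measurement than the candidate does.

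Here that work is done by one explicit trajectory. Specifically:
\begin{itemize}
\item all of \cite[Theorem~8]{pf} (stability, optimality, and both formulas for
the value) is proved under its original hypotheses, without any result from
optimal control or filtering;
\item the same argument covers linear controllers of any finite order for which
the norm is defined, and the matrices of a competing controller never enter a
calculation.
\end{itemize}

The ingredients have a history. The completion of squares is the usual one from
linear-quadratic control. Testing a design on inputs that produce zero data is
standard in optimal recovery \cite{mr,donoho} and appears in
$\mathcal H_\infty$ theory as the hidden behavior \cite{tw}. A deterministic
treatment of the Kalman filter is given in \cite{willems}. Our contribution is
the use of one such input to prove the output-feedback theorem directly; we are
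not aware of an earlier proof along this route.

Section~\ref{S2} recalls the norm, and Section~\ref{S3} states the theorem.
Section~\ref{S4} sets the proof beside earlier ones. Section~\ref{S5} treats the
range of $\alpha$ and non-minimal controllers, and Section~\ref{S6} concludes.
The proofs are collected in the Appendix.

\subsection{Notation}

A square matrix is stable if its spectrum lies in the open left half-plane. We
write $M\succ0$ for a symmetric positive definite matrix, $|p|$ for the
Euclidean norm, and $p^*$ for the conjugate transpose. For real matrix-valued
functions on $[0,\infty)$,
\begin{equation*}
\langle f,g\rangle:=\int_0^\infty\trace\big(f(t)g(t)^\top\big)\,dt,\qquad
\|f\|^2:=\langle f,f\rangle .
\end{equation*}
Matrix-valued trajectories are understood column by column.

\section{Analysis: The Norm and the Impulse Response}
\label{S2}

Let $\mathcal S$ be the system
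\begin{equation*}
\dot\eta=\mathcal A\eta+\mathcal Bw,\qquad z=\mathcal C\eta,
\end{equation*}
with impulse response $h_z(t)=\mathcal Ce^{\mathcal At}\mathcal B$. For those
$\alpha>0$ that make $\mathcal A+\frac\alpha2I$ stable, the
$\varepsilon(\alpha)$-norm is defined in \cite{pf} by
$\|\mathcal S\|_{\varepsilon(\alpha)}^2:=
\trace(\mathcal C\mathcal P\mathcal C^\top)$, where
\begin{equation*}
\mathcal A\mathcal P+\mathcal P\mathcal A^\top+\alpha\mathcal P
+\tfrac1\alpha\mathcal B\mathcal B^\top=0 .
\end{equation*}
Its infimum over these $\alpha$ is the $\varepsilon$-norm. Since
$\mathcal P=\frac1\alpha\int_0^\infty e^{\alpha t}e^{\mathcal At}
\mathcal B\mathcal B^\top e^{\mathcal A^\top t}dt$, we have
\begin{equation}\label{norm}
\alpha\|\mathcal S\|_{\varepsilon(\alpha)}^2=\|e^{\alpha t/2}h_z\|^2 .
\end{equation}

The impulse response also expresses the present output through the past input.
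If $\mathcal A$ is stable and a trajectory $(\eta,w)$ is bounded on $t\le0$,
then
\begin{equation}\label{past}
z(0)=\int_0^\infty h_z(t)\,w(-t)\,dt .
\end{equation}
This is the variation of constants formula on $[-T,0]$, in which the term
$\mathcal Ce^{\mathcal AT}\eta(-T)$ tends to zero as $T\to\infty$.

\section{Synthesis: Output-Feedback Control}
\label{S3}

The plant, with disturbance $w$, control $u$, measurement $y$, and regulated
output $z$, is
\begin{equation}\label{plant}
\left\{\begin{aligned}
\dot x&=Ax+B_1w+B_2u,\\
y&=C_1x+D_1w,\\
z&=C_2x+D_2u.
\end{aligned}\right.
\end{equation}
Throughout, as in \cite{pf}, all matrices are real, $(A,B_1)$ is controllable,
$(C_2,A)$ is observable, and
\begin{equation*}
B_1D_1^\top=0,\;\; C_2^\top D_2=0,\;\;
D_1D_1^\top\succ0,\;\; D_2^\top D_2\succ0 .
\end{equation*}
The stabilizability and detectability assumed in \cite{pf} need not be imposed
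separately; see Proposition~\ref{range}.

We allow all controllers of finite order, possibly zero, of the form
\begin{equation}\label{general}
\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi .
\end{equation}
A term $D_cy$ with $D_c\ne0$ would create the feedthrough $D_2D_cD_1\neq0$ from
$w$ to $z$, for which the norm is undefined. The class \eqref{general} contains
the controllers compared in \cite{pf}, namely
\begin{equation}\label{observer}
\dot{\hat x}=A\hat x+B_2u+L(C_1\hat x-y),\qquad u=K\hat x,
\end{equation}
with arbitrary gains $K$, $L$. The closed loop \eqref{plant}, \eqref{observer}
from $w$ to $z$ is denoted by $\mathcal S_{KL}$.

Call a controller \emph{admissible} if all closed-loop eigenvalues have real
parts below $-\alpha/2$. This is the condition under which the
$\varepsilon(\alpha)$-norm is defined.

\begin{problem}\label{problem}
Given $\alpha>0$, minimize the closed-loop $\varepsilon(\alpha)$-norm over all
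admissible controllers \eqref{general}.
\end{problem}

\begin{theorem}[Main result; cf.\ {\cite[Theorem~8]{pf}}]\label{main}
Under the assumptions above, let $\alpha>0$ and let $Q_\alpha,P_\alpha\succ0$
satisfy
\begin{multline}\label{ricQ}
Q_\alpha A+A^\top Q_\alpha+\alpha Q_\alpha+\tfrac1\alpha C_2^\top C_2\\
=\alpha Q_\alpha B_2(D_2^\top D_2)^{-1}B_2^\top Q_\alpha,
\end{multline}
\begin{multline}\label{ricP}
AP_\alpha+P_\alpha A^\top+\alpha P_\alpha+\tfrac1\alpha B_1B_1^\top\\
=\alpha P_\alpha C_1^\top(D_1D_1^\top)^{-1}C_1P_\alpha .
\end{multline}
Then the controller \eqref{observer} with
\begin{equation*}
K=-\alpha(D_2^\top D_2)^{-1}B_2^\top Q_\alpha,\quad
L=-\alpha P_\alpha C_1^\top(D_1D_1^\top)^{-1}
\end{equation*}
is admissible, so that $\mathcal S_{KL}$ is stable, and it solves
Problem~\ref{problem}. The minimum is given by
\begin{equation}\label{value}
\begin{aligned}
&\|\mathcal S_{KL}\|_{\varepsilon(\alpha)}^2\\
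&\quad=\trace(B_1^\top Q_\alpha B_1)+\trace(D_2KP_\alpha K^\top D_2^\top)\\
&\quad=\trace(C_2P_\alpha C_2^\top)+\trace(D_1^\top L^\top Q_\alpha LD_1).
\end{aligned}
\end{equation}
\end{theorem}

We call this controller the \emph{candidate}. The idea of the proof is the
following. Once the weight in \eqref{norm} is absorbed into the dynamics,
\eqref{ricQ} reduces the problem to minimizing $\|h\|$, where $h$ is the impulse
response from $w$ to $v=D_2(u-Kx)$. Let $h_\star$ be this response for the
candidate. Equation \eqref{ricP} says that the disturbance
$w(t)=h_\star(-t)^\top$, $t\le0$, is invisible: it produces $y\equiv0$. Hence
$v(0)$ is the same for every admissible controller. By \eqref{past}, so is
$\langle h,h_\star\rangle$, and therefore $\|h\|\ge\|h_\star\|$.

\section{Comparison with Known Proofs}
\label{S4}

\subsection{Comparison with the system-splitting proof}

The proof in \cite{pf} uses separate state-feedback and filtering theorems,
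which rest on a Riccati comparison theorem, together with two lemmas on
interconnections and eight auxiliary systems. None of these is needed here.

This also avoids two gaps in the arXiv text of \cite{pf}, to which all our
comments refer. Its Lemma~2 asserts that squared $\varepsilon(\alpha)$-norms add
under any parallel connection. That fails for
$\mathcal S_2=-\mathcal S_1\ne0$, so orthogonality of the particular summands
has to be proved. Its Lemma~3 requires one gain to be the Riccati gain already,
so the splitting does not cover competitors in which both gains differ.

\subsection{Comparison with proofs of the $\mathcal H_2$ theorem}

The standard state-space proofs share with ours the stability of the candidate
and a first completion of squares, or its frequency-domain equivalent. They
differ in what comes next.
\begin{itemize}
\item The stochastic proof \cite{ks,gl} uses the optimality of the Kalman
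filter and must show that the error covariance does not depend on the control.
\item The proof in \cite{dgkf} arrives at an output estimation problem. This is
dual to a disturbance feedforward problem, which is in turn reduced to a full
information problem.
\item The most direct proof known to us, \cite[Ch.~11]{tsh} (see also
\cite{stoorvogel}), passes to the dual system and completes a second square.
It then verifies that the candidate decouples the disturbance in the twice
transformed plant.
\end{itemize}
In each case a second synthesis problem has to be solved. Step~3 of our proof
replaces it by the substitution of one exponential function into the plant
equations. There is no dual closed loop, second completion of squares, or
decoupling check. Attainment and the optimal value come from reading the same
identity \eqref{key} at $h=h_\star$.

In stochastic terms, \eqref{key} is the familiar orthogonality property of the
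Kalman estimation error. The simplification lies in its derivation, which uses
only that a controller at rest stays at rest while $y=0$.

\section{Discussion}
\label{S5}

The two propositions below describe the scope of Theorem~\ref{main} and play no
part in its proof. The first identifies the values of $\alpha$ to which it
applies.

\begin{proposition}\label{range}
Under the assumptions of Section~\ref{S3}, the following are equivalent for each
$\alpha>0$:
\begin{enumerate}
\item[(i)] \eqref{ricQ} and \eqref{ricP} have positive definite solutions;
\item[(ii)] an admissible controller exists;
\item[(iii)] $(A+\frac\alpha2I,B_2)$ is stabilizable and
$(C_1,A+\frac\alpha2I)$ is detectable.
\end{enumerate}
\end{proposition}

Thus Theorem~\ref{main} applies whenever Problem~\ref{problem} is feasible.
Interchanging two infima shows that the infimum of the squared
$\varepsilon$-norm over stabilizing controllers \eqref{general} equals the
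infimum of \eqref{value} over the $\alpha$ satisfying (iii).

These are all $\alpha>0$ if $(A,B_2)$ is controllable and $(C_1,A)$ is
observable. Stabilizability and detectability alone do not suffice, contrary to
\cite[Propositions~5 and~7]{pf}. For example, the pair
$A=\operatorname{diag}(0,-1)$, $B_2=[\,1\;\;0\,]^\top$ is stabilizable, but
(iii) fails for $\alpha\ge2$.

One could also use \eqref{norm} to extend the norm to closed loops whose slow
modes cancel. This does not lower the minimum.

\begin{proposition}\label{hidden}
Under the assumptions of Section~\ref{S3}, let $\alpha>0$. If a controller
\eqref{general} gives $\|e^{\alpha t/2}h_z\|<\infty$, then any minimal
realization of it is admissible and gives the same $h_z$.
\end{proposition}

\section{Conclusion}
\label{S6}

For every feasible $\alpha$, the optimality of the controller of \cite{pf}
follows from one energy identity and one trajectory. The control Riccati
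equation supplies the identity, and the filter Riccati equation supplies a
disturbance that the controller cannot see. The choice of the best $\alpha$ is a
separate scalar problem and is not addressed here.

\section*{Appendix\\ Proofs}

\subsection*{A. Proof of Theorem \ref{main}}

Put $X=\alpha Q_\alpha$ and $Y=\alpha P_\alpha$. Within this proof, rename
$A+\frac\alpha2I$ as $A$ and $A_c+\frac\alpha2I$ as $A_c$. This adds
$\frac\alpha2I$ to each closed-loop matrix, and it preserves controllability,
observability, and the form \eqref{observer} with the same gains. Admissible now
means that the closed loop is stable, and by \eqref{norm} the squared norm to be
minimized is $\frac1\alpha\|h_z\|^2$. The hypotheses become
\begin{gather}
\begin{aligned}
XA+A^\top X+C_2^\top C_2&=K^\top D_2^\top D_2K,\\
B_2^\top X&=-D_2^\top D_2K,
\end{aligned}\label{X}\\[1ex]
\begin{aligned}
AY+YA^\top+B_1B_1^\top&=LD_1D_1^\top L^\top,\\
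C_1Y&=-D_1D_1^\top L^\top .
\end{aligned}\label{Y}
\end{gather}
Set $A_L=A+LC_1$ and $B_L=B_1+LD_1$. Since $B_1D_1^\top=0$, we can rewrite
\eqref{Y} as
\begin{equation}\label{lin}
-YA_L^\top=AY+B_1B_L^\top,\qquad 0=C_1Y+D_1B_L^\top .
\end{equation}

\emph{Step 1: The candidate is admissible.}
Adding $L$ times the second equation of \eqref{lin} to the first gives
$A_LY+YA_L^\top=-B_LB_L^\top$. Thus $A_L^\top q=\lambda q$, $q\ne0$, implies
\begin{equation*}
2\operatorname{Re}\lambda\cdot q^*Yq=-|B_1^\top q|^2-|D_1^\top L^\top q|^2 .
\end{equation*}
If $\operatorname{Re}\lambda\ge0$, then $B_1^\top q=0$ and $L^\top q=0$, so
$A^\top q=\lambda q$, which contradicts the controllability of $(A,B_1)$. Hence
$A_L$ is stable. By \eqref{X}, the same argument applies with
$(A^\top,C_2^\top,B_2^\top,D_2^\top,X,K^\top)$ in place of
$(A,B_1,C_1,D_1,Y,L)$, so $A+B_2K$ is stable. With $\tilde x=x-\hat x$, the
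candidate loop is
\begin{equation}\label{loop}
\begin{aligned}
\dot x&=(A+B_2K)x-B_2K\tilde x+B_1w,\\
\dot{\tilde x}&=A_L\tilde x+B_Lw .
\end{aligned}
\end{equation}
It is block triangular with stable diagonal blocks, hence stable.

\emph{Step 2: One completion of squares.}
Take any admissible controller. Put $F=-D_2K$ and $v=D_2u+Fx$, and let $h$ be
the closed-loop impulse response from $w$ to $v$. When $w=0$, \eqref{X} and
$|z|^2=|C_2x|^2+|D_2u|^2$ give
\begin{equation*}
\begin{aligned}
\tfrac{d}{dt}\,x^\top Xx&=|Fx|^2-|C_2x|^2+2(D_2u)^\top Fx\\
&=|v|^2-|z|^2 .
\end{aligned}
\end{equation*}
Each column of the impulse response comes from a decaying free motion whose
$x(0)$ is the corresponding column of $B_1$. Integrating over $[0,\infty)$ and
summing over the columns, we get
\begin{equation}\label{square}
\|h_z\|^2=\trace(B_1^\top XB_1)+\|h\|^2 .
\end{equation}
For the candidate $v=F\tilde x$, so by \eqref{loop} its $h$ is
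$h_\star(t)=Fe^{A_Lt}B_L$.

\emph{Step 3: One invisible disturbance.}
For $t\le0$ let $p(t)=e^{-A_L^\top t}F^\top$, which is bounded by Step~1, and
put
\begin{equation*}
x(t)=Yp(t),\qquad w(t)=B_L^\top p(t)=h_\star(-t)^\top .
\end{equation*}
Multiplied on the right by $p(t)$, the equations \eqref{lin} read
\begin{equation*}
\dot x=Ax+B_1w,\qquad 0=C_1x+D_1w=y .
\end{equation*}
So these signals, with $\xi=0$ and $u=0$, form a bounded trajectory of the
closed loop, whatever the controller. Along it $v(0)=FYF^\top$. Applying
\eqref{past} to the output $v$ and taking the trace gives
\begin{equation}\label{key}
\langle h,h_\star\rangle=\trace(FYF^\top)
\end{equation}
for every admissible controller. The candidate is one of them, so
$\|h_\star\|^2$ has the same value, and $h-h_\star$ is orthogonal to $h_\star$.
Now \eqref{square} becomes
\begin{equation*}
\|h_z\|^2=\trace(B_1^\top XB_1)+\trace(FYF^\top)+\|h-h_\star\|^2 .
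\end{equation*}
The last term is nonnegative and vanishes for the candidate. This proves
optimality and, after division by $\alpha$, the first formula in \eqref{value}.

\emph{Step 4: The second formula.}
Multiply the first equation of \eqref{X} by $Y$ and that of \eqref{Y} by $X$,
and take traces:
\begin{equation*}
\begin{aligned}
&2\trace(XAY)\\
&\quad=\trace(FYF^\top)-\trace(C_2YC_2^\top)\\
&\quad=\trace(D_1^\top L^\top XLD_1)-\trace(B_1^\top XB_1).
\end{aligned}
\end{equation*}
Hence the two expressions in \eqref{value} agree.\hfill$\blacksquare$

\subsection*{B. Proofs for Section \ref{S5} -- Discussion}

Here $A$ and $A_c$ have their original meaning, and the closed loop is given by
\begin{gather*}
\mathcal A=\begin{bmatrix}A&B_2C_c\\B_cC_1&A_c\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}B_1\\B_cD_1\end{bmatrix},\\
\mathcal C=\begin{bmatrix}C_2&D_2C_c\end{bmatrix}.
\end{gather*}

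\emph{Proof of Proposition \ref{range}.}
Theorem~\ref{main} shows that (i) implies (ii).

Assume (ii). If $Aq=\lambda q$ and $C_1q=0$ with $q\ne0$, then $(q,0)$ is an
eigenvector of $\mathcal A$. If $A^\top q=\lambda q$ and $B_2^\top q=0$, it is
an eigenvector of $\mathcal A^\top$. In both cases
$\operatorname{Re}\lambda<-\alpha/2$, which is (iii) by the Hautus test.

For the remaining implication we quote the classical existence theorem
\cite[Ch.~13]{zdg}: if $(M,B)$ is stabilizable, $(C,M)$ is observable, and
$R\succ0$, then $XM+M^\top X-XBR^{-1}B^\top X+C^\top C=0$ has a solution
$X\succ0$. Under (iii) it applies to \eqref{ricQ} with $M=A+\frac\alpha2I$ and
unknown $\alpha Q_\alpha$, and to \eqref{ricP} with $M=A^\top+\frac\alpha2I$ and
unknown $\alpha P_\alpha$. This gives (i).\hfill$\blacksquare$

\emph{Proof of Proposition \ref{hidden}.}
The response $h_z$ depends only on the transfer function of the controller, so
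let \eqref{general} be minimal. Suppose $\mathcal A\eta=\lambda\eta$ and
$\mathcal C\eta=0$ for $\eta=(x,\xi)$. From $C_2^\top D_2=0$ and
$D_2^\top D_2\succ0$ we get $C_2x=0$ and $C_c\xi=0$. Then $Ax=\lambda x$, so
$x=0$ by the observability of $(C_2,A)$. Next $A_c\xi=\lambda\xi$, so $\xi=0$ by
minimality. Hence $(\mathcal C,\mathcal A)$ is observable, and the transposed
argument shows that $(\mathcal A,\mathcal B)$ is controllable. Thus
$(\mathcal A+\frac\alpha2I,\mathcal B,\mathcal C)$ is a minimal realization of
a square-integrable impulse response, and its state matrix is therefore
stable.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix
Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{abedor}
J.~Abedor, K.~Nagpal, and K.~Poolla, ``A linear matrix inequality approach to
peak-to-peak gain minimization,'' \emph{Int. J. Robust Nonlinear Control},
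vol.~6, pp.~899--927, 1996.

\bibitem{nazin}
S.~A. Nazin, B.~T. Polyak, and M.~V. Topunov, ``Rejection of bounded exogenous
disturbances by the method of invariant ellipsoids,'' \emph{Autom. Remote
Control}, vol.~68, no.~3, pp.~467--486, 2007.

\bibitem{polyak}
B.~T. Polyak and M.~V. Topunov, ``Suppression of bounded exogenous disturbances:
Output feedback,'' \emph{Autom. Remote Control}, vol.~69, no.~5, pp.~801--818,
2008.

\bibitem{pf}
A.~Peregudin and I.~Furtat, ``New dualities in linear systems and optimal output
control under bounded disturbances,'' arXiv:2302.09413, 2023.

\bibitem{discrete}
E.~Dogadin, A.~Peregudin, and D.~Shirokih, ``Optimal control for discrete-time
systems under bounded disturbances,'' arXiv:2409.12252, 2024.

\bibitem{periodic}
E.~Dogadin and A.~Peregudin, ``Optimal control for minimizing inescapable
ellipsoids in linear periodically time-varying systems under bounded
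disturbances,'' arXiv:2509.04090, 2025.

\bibitem{ks}
H.~Kwakernaak and R.~Sivan, \emph{Linear Optimal Control Systems}. Wiley, 1972.

\bibitem{gl}
T.~T. Georgiou and A.~Lindquist, ``The separation principle in stochastic
control, redux,'' arXiv:1103.3005, 2011.

\bibitem{dgkf}
J.~C. Doyle, K.~Glover, P.~P. Khargonekar, and B.~A. Francis, ``State-space
solutions to standard $\mathcal H_2$ and $\mathcal H_\infty$ control problems,''
\emph{IEEE Trans. Autom. Control}, vol.~34, no.~8, pp.~831--847, 1989.

\bibitem{kucera}
V.~Ku\v{c}era, ``Sixty years of cybernetics: A comparison of approaches to
solving the $H_2$ control problem,'' \emph{Kybernetika}, vol.~44, no.~3,
pp.~328--335, 2008.

\bibitem{stoorvogel}
A.~A. Stoorvogel, ``The singular $H_2$ control problem,'' \emph{Automatica},
vol.~28, no.~3, pp.~627--631, 1992.

\bibitem{tsh}
H.~L. Trentelman, A.~A. Stoorvogel, and M.~Hautus, \emph{Control Theory for
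Linear Systems}. Springer, 2001.

\bibitem{mr}
C.~A. Micchelli and T.~J. Rivlin, ``A survey of optimal recovery,'' in
\emph{Optimal Estimation in Approximation Theory}. Plenum, 1977, pp.~1--54.

\bibitem{donoho}
D.~L. Donoho, ``Statistical estimation and optimal recovery,'' \emph{Ann.
Statist.}, vol.~22, no.~1, pp.~238--270, 1994.

\bibitem{tw}
H.~L. Trentelman and J.~C. Willems, ``Dissipative differential systems and the
state space $H_\infty$ control problem,'' \emph{Int. J. Robust Nonlinear
Control}, vol.~10, pp.~1039--1057, 2000.

\bibitem{willems}
J.~C. Willems, ``Deterministic least squares filtering,'' \emph{J.
Econometrics}, vol.~118, pp.~341--373, 2004.

\bibitem{zdg}
K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}.
Prentice Hall, 1996.

\end{thebibliography}

\end{document}
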